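# Is Bayes-Optimal Meta Learning Tractable for Arbitrary Task Distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible meta learner is Bayesian inference under the true task distribution. That distribution is unknown, and each training task reveals only a few examples. We ask what it costs to match this benchmark when the task distribution has no assumed form. For any model whose likelihoods lie in a ball of a kernel space, we give an algorithm whose number of tasks and running time are dimension-free and polynomial in $e^{I}$ and the other parameters. Here $I$ is a Rényi mutual information between a task and its data set. Shannon information cannot replace $I$: some task distributions with logarithmic Shannon information can be learned from polynomially many tasks, but cost statistical query algorithms $e^{\Omega(I)}$, which is super-polynomial. In meta linear regression with $N$ examples per task and parameter norm $R$, the worst-case cost is $e^{\Theta(R\sqrt N)}$ in both tasks and time, up to a polynomial in the inverse accuracy.

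## 1 INTRODUCTION

Meta learning uses many small data sets, one per task, to build a learner for a new task. Model-agnostic meta learning (MAML) learns a starting point for gradient descent (Finn et al., 2017). Bayesian MAML (BaMAML) learns a prior and adapts by posterior inference (Grant et al., 2018; Yoon et al., 2018). Chen and Chen (2022) compared the two in meta linear regression, using an isotropic Gaussian prior, and found that tuned BaMAML has the smaller meta-test risk. They left overparameterized networks to future work.

The Bayesian approach promises more than beating one competitor. Inference under the true task distribution is at least as good as every other method. But this distribution may be any measure on a space of very high dimension. No training task has enough examples to be identified, and the marginal likelihood is hard to optimize. This leads to the question:

> *How many tasks, and how much computation, does it take to match Bayesian inference under an unknown, arbitrary task distribution?*

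Our answer is in terms of the information that a data set carries about its task. The cost is at most exponential in a Rényi version of this information, whatever the shape of the task distribution. The exponential dependence is necessary, and the same statement with Shannon information fails for statistical query algorithms.

### 1.1 Related Works

**Theory of meta learning.** Precise comparisons of meta learners mostly concern a learned center or a Gaussian prior (Denevi et al., 2018; Gao and Sener, 2020; Bai et al., 2021; Konobeev et al., 2021; Chen and Chen, 2022). Baxter (1997) analyzed hierarchical Bayes through information quantities. Wakayama and Suzuki (2025) bound the gap to the Bayes predictor for empirical risk minimization over transformers. These last two results are statistical and do not bound the cost of training.

**Learning structured task distributions.** Kong et al. (2020a,b) learn priors supported on $k$ separated regression vectors. Rabani et al. (2014) and Li et al. (2015) recover mixtures of discrete distributions with $k$ atoms, or with $k$-dimensional support. They need $\mathrm{poly}(k)$ examples per task and exponentially many tasks. Polynomial-time density estimation was recently obtained for $k$-mixtures of spherical Gaussians (Tuan and Hiep, 2026) and of regressions with Gaussian design (Cao et al., 2027), building on Liu and Li (2022) and Diakonikolas and Kane (2025). These are the closest algorithmic results. They rely on a finite number of components and on Hermite expansions, and neither is available here.

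**Techniques we borrow.** Compressing a tensor one mode at a time is due to Oseledets (2011), and for moments to Liu and Li (2022) and Diakonikolas and Kane (2025). Covers with local expansions are used by Tuan and Hiep (2026), and centers refreshed across scales by Gatmiry et al. (2024). Our fitting step combines positive semidefinite models (Marteau-Ferey et al., 2020) with the nonconvex Frank–Wolfe method (Lacoste-Julien, 2016). It also acts as outlier removal in the spirit of Dunagan and Vempala (2004). Lemma 4 is a Rényi analogue of the chain-rule argument of Yang and Barron (1999). The hardness proof uses moment matching, as in Diakonikolas et al. (2018) and Wu and Yang (2019).

### 1.2 Our Contributions

- **C1)** We give a meta learner that comes within $\varepsilon$ of the Bayes risk, at a cost polynomial in the exponential of the Rényi information (Theorem 1). It assumes no finite support, clusters or low rank, and it works for every number of examples per task.
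- **C2)** We prove a gap between statistical and computational cost. With Shannon information in place of Rényi information, C1 fails for statistical query learners (Theorem 2).
- **C3)** We determine the worst-case cost in meta linear regression, up to the constant in the exponent (Theorem 3). We also separate the new learner from MAML and Gaussian BaMAML (Corollary 1).

## 2 PROBLEM DEFINITION AND SOLUTIONS

### 2.1 Problem Setup

Examples $z=(x,y)$ lie in a probability space $(\mathcal Z,\mu)$. A task is a probability density $p$ with respect to $\mu$, and tasks are drawn from an unknown prior $\pi$. Densities on $\mathcal Z^m$ are taken with respect to $\mu^{\otimes m}$ and are identified with their measures. The law of $m$ examples from a random task is
$$P_m=\mathbb E_{p\sim\pi}\,[p^{\otimes m}].$$

Fix $N\ge2$. The meta learner receives $T$ independent draws from $P_N$. At meta-test time it sees $n=N-1$ examples of a new task and an input $x_N$, and predicts $y_N$. Its expected loss is the meta-test risk $\mathcal R$. The Bayes risk $\mathcal R^\star$ is the least risk attainable by a learner that knows $\pi$.

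**Assumption 1 (Model class).** There is a known map $\psi$ from $\mathcal Z$ to a separable Hilbert space $\mathcal H$, with $\|\psi(z)\|\le1$, such that every task has the form $p=\langle\theta,\psi(\cdot)\rangle$ with $\|\theta\|\le B$.

In particular $0\le p\le B$ and $B\geq 1$. On a finite set, all distributions qualify with $B=|\mathcal Z|$: take $\mu$ uniform and $\psi$ the one-hot encoding.

**Information.** For $s>0$ and nonnegative functions $p,c$, put
$$M_s(p\|c)=\int p^{1+s}c^{-s}.$$
The Rényi information of order $\alpha>1$ between a task and its data set is
$$I_\alpha(\pi)=\frac1{\alpha-1}\log\mathbb E_{p\sim\pi}\,M_{\alpha-1}(p^{\otimes N}\|P_N).$$
We write $I_1$ for the Shannon mutual information. The quantity $I_\alpha$ is nondecreasing in $\alpha$. Let $\varepsilon\in(0,1)$ be the target accuracy, and let $\pi_S$ denote $\pi$ conditioned on $S$.

**Assumption 2 (Information budget).** We have $I_2(\pi)\le\log\Lambda$. Also, $I_{16}(\pi_S)\le\log\Lambda$ for some set $S$ of tasks with $\pi(S)\ge1-\varepsilon^2/16$.

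One may always take $\log\Lambda=I_{16}(\pi)$. The set $S$ only keeps very rare tasks from inflating $\Lambda$, and the learner does not know it.

**Computation.** We count exact real operations. Kernel evaluations $\langle\psi(z),\psi(z')\rangle$, draws from $\mu$ and symmetric eigendecompositions are polynomial-time primitives.

**Methods.** We learn a model $Q_m$ of $P_m$ for doubling values of $m$. A *center* is a function $c:\mathcal Z\to[1/(3N),NB]$ with $\int c\,d\mu\le1$.

> **Bootstrapped Bayesian meta learning.** Start with $m=1$ and $Q_1\equiv1$. While $m<N$, do the following with fresh training tasks in every step.
>
> 1. *Adapt.* Condition $Q_m$ on all prefixes of a batch of tasks. Clip the resulting predictive densities to obtain a list of centers.
> 2. *Compress.* Replace $m$ by $\min(2m,N)$. For each center, learn recurrent features of a data set from correlations between two disjoint blocks of examples of the same task.
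> 3. *Fit.* Let $q$ be the average of $c^{\otimes m}$ over the centers, and let $F$ collect the features. Raise the marginal likelihood of $Q_m\propto q\sqrt{\lambda^2+\langle F,WF\rangle}$ over $W\succeq0$ until $W$ is approximately stationary.
>
> Output $Q=Q_N$, and predict with the Bayes rule of $Q$.

The three steps are specified in Lemmas 4, 2 and 3, respectively.

### 2.2 Meta Linear Regression

**Data model.** A task is a vector $w$ in a separable Hilbert space, and
$$y=\langle w,x\rangle+\xi,\qquad x\sim\mu_X,\quad \xi\sim\mathcal N(0,1),\quad\|x\|\le1,\quad\|w\|\le R. \tag{1}$$
The noise is independent of $x$, and the loss is the squared error. The input law $\mu_X$ is shared by the tasks and is otherwise arbitrary and unknown. We take $1\le R\le\sqrt n$. Since the dimension may be infinite, (1) includes kernel regression, and in particular infinitely wide networks in the linearized regime.

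**Proposition 1 (Regression satisfies the assumptions).** In model (1), Assumption 1 holds with $B=3e^{2R^2}$. For every prior, Assumption 2 holds with $\Lambda=e^{O(R\sqrt N)}/\varepsilon^2$. If the prior is supported on $k\ge3$ sets of diameter at most $(120N)^{-1/2}$, it holds with $\Lambda=16k^2/\varepsilon^2$.

## 3 META-TEST RISK ANALYSIS

It suffices to learn the law of a data set.

**Proposition 2 (Excess risk).** For a loss with values in $[0,1]$, the Bayes rule of $Q$ satisfies $\mathcal R\le\mathcal R^\star+\|Q-P_N\|_1$.

Indeed, the risks of any rule under $Q$ and under $P_N$ differ by at most $\frac12\|Q-P_N\|_1$. All other proofs are in the appendix.

### 3.1 Upper Bound for Arbitrary Task Distributions

**Theorem 1 (Bayes-optimal meta learning).** Suppose Assumptions 1–2 hold. Given $B,\Lambda,N$ and $\varepsilon$, the algorithm uses $(B\Lambda N/\varepsilon)^{C}$ tasks and operations, where $C$ is an absolute constant. With probability at least $1-\varepsilon$, its output satisfies
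$$\|Q-P_N\|_1\le\varepsilon .$$
The density $Q$ can be evaluated, up to its normalizing constant, within the same time bound.

By Proposition 2, the output is within $\varepsilon$ of every meta learner, for all $[0,1]$-valued losses at once. The training tasks are no longer than the test task.

The proof has three ideas.

1. Around a fixed center, the errors of successive compressions add up and do not multiply. The information bound limits how many features are needed, even when the tasks span an infinite-dimensional space.
2. The likelihood in step 3 is not concave, but every approximate stationary point is accurate. This remains true when some tasks are near no center.
3. A model for $m$ examples yields centers for $2m$ examples. Their number and quality do not deteriorate from one stage to the next.

### 3.2 Shannon Information Does Not Suffice

A statistical query (SQ) learner with tolerance $\tau$ accesses the data by choosing functions $\varphi:\mathcal Z^N\to[-1,1]$ and receiving $\int\varphi\,dP_N$ up to error $\tau$ (Kearns, 1998). This model includes meta training by gradient descent with bounded, approximate population gradients.

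**Theorem 2 (A statistical–computational gap).** Let $D$ be large, $N=\lceil8\log D\rceil+1$ and $j=\lfloor\log D/(20\log N)\rfloor$. There is a family of at most $2^{D^2}$ priors on classification tasks over $[D]\times\{\pm1\}$ with the following properties.

(a) Each prior has $I_1\le2\log(2D)$, $I_{16}=O(j\log D)$, and Bayes classification error at most $2/N$.

(b) Consider any SQ learner that makes at most $D^{j/16}$ queries of tolerance $D^{-j/16}$. For some prior in the family and some valid answers, its classification error is at least $1/2-o(1)$ with probability $1-o(1)$.

Here $B$, $N$ and $e^{I_1}$ are polynomial in $D$. Selection from a finite family learns $P_N$ from $O(D^2/\varepsilon^2)$ tasks (Devroye and Lugosi, 2001). Yet the SQ cost is $D^{\Omega(\log D/\log\log D)}=e^{\Omega(I_{16})}$, which matches the bound of Theorem 1 up to the constant in the exponent.

In the construction, a $1-1/N$ fraction of the tasks has $I_{16}\le\log D$. So the condition on the whole prior in Assumption 2 cannot simply be dropped either.

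### 3.3 Sharp Analysis of Meta Linear Regression

**Theorem 3 (Worst-case cost).** Consider model (1).

(a) For every prior and every input law, in any dimension, $\mathbb E\,\mathcal R\le\mathcal R^\star+\varepsilon$ is achieved with $e^{O(R\sqrt N)}\varepsilon^{-O(1)}$ tasks and operations.

(b) Let $R\sqrt n\ge400$. Any meta learner with $\mathbb E\,\mathcal R<\mathcal R^\star+R/(16\sqrt n)$ for all priors and input laws needs at least $\frac12e^{R\sqrt n/20}$ tasks.

The priors in (b) are uniform on $k$ tasks, so $\Lambda=k$ is admissible, and the proof shows that $k/2$ tasks are needed. A polynomial dependence on $\Lambda$ is therefore necessary even with unlimited computation.

Call a predictor *affine* if it is an affine function of $y_1,\dots,y_n$, with coefficients that may depend on all inputs and on the training tasks. In model (1), this covers MAML with any number of steps and any learned preconditioner. It also covers implicit MAML, and BaMAML with any Gaussian prior.

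**Corollary 1 (Comparison with MAML and Gaussian BaMAML).** For $R=1$ and each $N$, there are a prior and an input law such that every affine predictor has
$$\mathcal R\ge1+\frac1{4\sqrt n},$$
whatever the number of training tasks. With $(N/\varepsilon)^{O(1)}$ tasks and operations, our learner has
$$\mathbb E\,\mathcal R\le1+8e^{-\sqrt n/16}+\varepsilon .$$

## 4 CONCLUSIONS

Bayesian inference under an unknown task distribution can be matched at a cost governed by Rényi information, with no assumption on the form of that distribution. Shannon information does not govern the SQ cost. In meta linear regression, the worst-case cost is exponential in $R\sqrt N$.

The results have limits. The exponent in Theorem 1 is very large, so the algorithm is not practical and we report no experiments. It outputs a predictor, not an explicit prior. The regression results need bounded inputs with a shared law. We do not know whether every Rényi order above one can replace the order 16.

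## References

- Bai, Y., et al. (2021). How important is the train-validation split in meta-learning? *ICML*.
- Baxter, J. (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning* 28.
- Cao, Y., Qi, H., Wang, H. (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- Chen, L., Chen, T. (2022). Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? *AISTATS*.
- Denevi, G., Ciliberto, C., Stamos, D., Pontil, M. (2018). Learning to learn around a common mean. *NeurIPS*.
- Devroye, L., Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Diakonikolas, I., Kane, D. (2025). Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*.
- Diakonikolas, I., Kane, D., Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
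- Dunagan, J., Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *JCSS* 68.
- Finn, C., Abbeel, P., Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- Gao, K., Sener, O. (2020). Modeling and optimization trade-off in meta-learning. *NeurIPS*.
- Gatmiry, K., Kelner, J., Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
- Grant, E., et al. (2018). Recasting gradient-based meta-learning as hierarchical Bayes. *ICLR*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM* 45.
- Kong, W., Somani, R., Song, Z., Kakade, S., Oh, S. (2020a). Meta-learning for mixed linear regression. *ICML*.
- Kong, W., Somani, R., Kakade, S., Oh, S. (2020b). Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.
- Konobeev, M., Kuzborskij, I., Szepesvári, C. (2021). A distribution-dependent analysis of meta learning. *ICML*.
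- Lacoste-Julien, S. (2016). Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, J., Rabani, Y., Schulman, L., Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. *STOC*.
- Liu, A., Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Marteau-Ferey, U., Bach, F., Rudi, A. (2020). Non-parametric models for non-negative functions. *NeurIPS*.
- Oseledets, I. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.* 33.
- Rabani, Y., Schulman, L., Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.
- Tuan, D. N., Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
- Wakayama, T., Suzuki, T. (2025). In-context learning is provably Bayesian inference: A generalization theory for meta-learning. arXiv:2510.10981.
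- Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Yoon, J., et al. (2018). Bayesian model-agnostic meta-learning. *NeurIPS*.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Notation

The functional $M_s$ is convex in its second argument, multiplicative over products, and does not increase under marginalization. Hölder's inequality gives, for every event $E$,
$$p(E)\le M_s(p\|c)^{1/(1+s)}\,c(E)^{s/(1+s)}. \tag{2}$$

Set
$$\kappa=8B\Lambda N/\varepsilon,\qquad\Gamma=\kappa^6,\qquad K=\Gamma^{22},\qquad\eta=\varepsilon^2/16 .$$
A task $p$ is *near* a center $c$ at length $m$ if $M_{5/4}(p\|c)^m\le K$.

The algorithm also has a precision parameter $\delta$. We write $a\lesssim b$ if $a\le\kappa^{C}b$ for an absolute constant $C$ that depends neither on $\delta$ nor on the stage. We then take $\delta=\kappa^{-C_0}$, with $C_0$ a sufficiently large absolute constant. "Polynomial" means $(\kappa/\delta)^{O(1)}$.

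Every estimate below is an average of polynomially bounded scalars, vectors or Hilbert–Schmidt operators. By Chebyshev's inequality, polynomially many samples give any inverse-polynomial error and failure probability, in any dimension. To integrate against $c^{\otimes m}$, we sample from $c/\int c$ by rejection from $\mu$, and estimate $\int c\ge1/(3N)$ to small relative error. The lemmas are stated on the event that all estimates succeed.

### A.2 Supporting Lemmas

**Lemma 1 (Stationary points).** Let $P$ be a probability measure and $q$ a measure of mass at most one, with integrals estimable as above. Let $F$ be Hilbert-valued with $\|F\|\le A$, and let $\lambda\in(0,1]$ and $\varrho>0$. In time $\mathrm{poly}(A,\varrho,1/\lambda)$ one can find a finite-rank $W\succeq0$ with $\operatorname{tr}W\le\varrho$ such that $h=(\lambda^2+\langle F,WF\rangle)^{1/2}$ satisfies
$$\int h\,dq\le1+2\lambda,\qquad
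\int\frac{\langle v,F\rangle^2}{h^2}\,dP\le\int\frac{\langle v,F\rangle^2}{h}\,dq+\frac{2\|v\|^2}{\varrho}\quad\text{for all }v. \tag{3}$$

**Proof.** On $\mathcal W=\{W\succeq0:\operatorname{tr}W\le\varrho\}$, consider
$$J(W)=2\int\log h\,dP-2\int h\,dq,\qquad\nabla J=\int\frac{FF^\top}{h^2}\,dP-\int\frac{FF^\top}{h}\,dq .$$
Along any segment in $\mathcal W$, the second derivative of $J$ is at most $H=1+2\varrho^2A^4/\lambda^4$ in absolute value. Also $J(W)-J(0)\le\varrho A^2/\lambda^2$.

Start at $W=0$. Estimate $\nabla J$ to operator-norm error $\lambda/(8\varrho)$. Maximize the estimated value of $\langle\nabla J,W'-W\rangle$ over $W'\in\mathcal W$, which is an eigenvector computation. If the maximum exceeds $\lambda/2$, the true value at the maximizer exceeds $\lambda/4$. Moving a fraction $\lambda/(4H)$ of the way to $W'$ then raises $J$ by at least $\lambda^2/(32H)$. So after polynomially many steps the maximum is at most $\lambda/2$, and
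$$\langle\nabla J,W'-W\rangle\le\lambda\quad\text{for all }W'\in\mathcal W .$$

Now
$$\langle\nabla J,W\rangle=\int\Big(1-\frac{\lambda^2}{h^2}\Big)dP-\int\Big(h-\frac{\lambda^2}{h}\Big)dq\le\min\Big\{1,\;1+\lambda-\int h\,dq\Big\}.$$
Taking $W'=0$ gives the first claim. Taking $W'=\varrho vv^\top/\|v\|^2$ gives the second. $\square$

**Lemma 2 (Features around a center).** Given a center $c$ and $2\le m\le N$, one can construct in polynomial time a Hilbert-valued map $\Phi_c$ on $\mathcal Z^m$ with the following properties. The integral $\int\|\Phi_c\|^2dc^{\otimes m}$ is polynomially bounded. For every measurable set $S'$ of tasks near $c$ at length $m$, there is $\beta$ with $\|\beta\|\le K$ and
$$\big\|\mathbb E_\pi[1_{S'}(p/c)^{\otimes m}]-\langle\beta,\Phi_c\rangle\big\|_{L^2(c^{\otimes m})}\lesssim\delta .$$

**Proof.** Write $f=p/c$, and take function norms with respect to $c$ or its tensor powers. Since $\int c\le1=\int f\,dc$, we have $1\le\|f\|_2\le\|f\|_{9/4}$. For near tasks it follows that $\|f^{\otimes j}\|_2\le\|f^{\otimes j}\|_{9/4}\le K$ for all $j\le m$.

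*Step 1: one example.* Let $\Sigma=\int\psi\psi^\top c^{-1}d\mu$, and compute an empirical estimate $\hat\Sigma\succeq0$ with $\|\hat\Sigma-\Sigma\|\le\delta^2$. Define
$$\chi=(\hat\Sigma+\delta^2I)^{-1/2}\psi/c,\qquad Uv=\langle v,\chi\rangle .$$
Then $\|\chi\|\le3N/\delta$. Since $\Sigma\preceq\hat\Sigma+\delta^2I$, the map $U:\mathcal H\to L^2(c)$ is a contraction, and so are its tensor powers.

Put $v_p=\int\chi\,dp=U^*f$, so that $\|v_p\|\le\|f\|_2$. If $p=\langle\theta,\psi\rangle$, then $f=Uu$ with $u=(\hat\Sigma+\delta^2I)^{1/2}\theta$. Hence
$$\|f-Uv_p\|_2^2\le\langle u,(I-U^*U)u\rangle=\langle\theta,(\hat\Sigma+\delta^2I-\Sigma)\theta\rangle\le2B^2\delta^2 .$$
For near tasks, telescoping gives
$$\|f^{\otimes m}-U^{\otimes m}v_p^{\otimes m}\|_2\le2NKB\delta. \tag{4}$$

*Step 2: compression.* Let $k=\lfloor m/2\rfloor$ and $r=\lceil2\Lambda\delta^{-20}\rceil$. Starting from $V_0=\mathbb R$, we construct subspaces $V_j\subseteq V_{j-1}\otimes\mathcal H\subseteq\mathcal H^{\otimes j}$ of dimension at most $r$, for $j\le k$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and define
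$$\phi_0=1,\qquad F_j=\phi_{j-1}(z_{1:j-1})\otimes\chi(z_j),\qquad\phi_j=\Pi_jF_j .$$
Thus $\phi_j=\Pi_j(\chi(z_1)\otimes\dots\otimes\chi(z_j))$.

Suppose $V_{j-1}$ has been constructed. By Step 1,
$$\int F_jF_j^\top dc^{\otimes j}\preceq I,\qquad\int\|F_j\|^2dc^{\otimes j}\le r(3N/\delta)^2 .$$
Choose a polynomial $A$ with $c^{\otimes j}(\|F_j\|>A)\le\delta^{18}$. Apply Lemma 1 to $F_j1\{\|F_j\|\le A\}$, with $P=P_j$, $q=0$, $\lambda=1$ and $\varrho=\delta^{18}$. Put $g=1\{\|F_j\|\le A\}/h\in[0,1]$ and $\tilde F=gF_j$. Using (3) and $1-1/h\le h^2-1$, we obtain
$$\int\tilde F\tilde F^\top dP_j\preceq2\delta^{-18}I,\qquad\int(1-g)\,dc^{\otimes j}\le\delta^{18}+\operatorname{tr}W\le2\delta^{18}. \tag{5}$$

Let
$$a_p=\int F_j\,dp^{\otimes j}=(\Pi_{j-1}v_p^{\otimes(j-1)})\otimes v_p,\qquad\tilde a_p=\int\tilde F\,dp^{\otimes j}.$$
For near tasks, Hölder's inequality with $\frac12=\frac49+\frac1{18}$ gives
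$$\|a_p-\tilde a_p\|\le\|(1-g)f^{\otimes j}\|_2\le K\|1-g\|_{18}\le2K\delta. \tag{6}$$
For all tasks, near or not, Cauchy–Schwarz and (5) give $\|\tilde a_p\|^2\le2\delta^{-18}M_1(p^{\otimes j}\|P_j)$. Since $I_2(\pi)\le\log\Lambda$, the operator $C_j=\mathbb E_\pi[\tilde a_p\tilde a_p^\top]$ has trace at most $2\Lambda\delta^{-18}$. So at most $r$ of its eigenvalues exceed $\delta^2$.

Disjoint blocks of examples are independent given the task. Therefore
$$C_j=\mathbb E_{P_{2j}}\big[\tilde F(z_{1:j})\tilde F(z_{j+1:2j})^\top\big].$$
As $2j\le N$, we can compute a symmetric estimate with operator-norm error at most $\delta^2$. Let $V_j$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\delta^2$. By Weyl's inequality $\dim V_j\le r$. Moreover $(I-\Pi_j)C_j(I-\Pi_j)\preceq3\delta^2I$. Together with (6), this shows that $b_{p,j}=(I-\Pi_j)a_p$ satisfies
$$\mathbb E_\pi[1_{S'}\,b_{p,j}b_{p,j}^\top]\preceq14K^2\delta^2I. \tag{7}$$

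*Step 3: adding the errors.* By (7), $\|\mathbb E[1_{S'}b_{p,j}e_p]\|^2\le14K^2\delta^2\,\mathbb E[1_{S'}e_p^2]$ for every scalar function $e_p$. Summing over an orthonormal basis extends this to Hilbert-valued $e_p$. If $\|e_p\|\le K$ on $S'$, we get
$$\|\mathbb E[1_{S'}\,b_{p,j}\otimes e_p]\|\le4K^2\delta. \tag{8}$$

Since $\Pi_ja_p=\Pi_jv_p^{\otimes j}$, we have the exact identity
$$v_p^{\otimes k}-\Pi_kv_p^{\otimes k}=\sum_{j=1}^kb_{p,j}\otimes v_p^{\otimes(k-j)} .$$
Let $\beta_p=\Pi_kv_p^{\otimes k}\otimes\Pi_kv_p^{\otimes k}\otimes v_p^{\otimes(m-2k)}$. Then $v_p^{\otimes m}-\beta_p$ is a sum of $2k$ terms, each of the form in (8) up to the order of the factors. Hence $\beta=\mathbb E[1_{S'}\beta_p]$ is within $4NK^2\delta$ of $\mathbb E[1_{S'}v_p^{\otimes m}]$, and $\|\beta\|\le K$.

Set $\Phi_c=\phi_k(z_{1:k})\otimes\phi_k(z_{k+1:2k})$, with an extra factor $\chi(z_m)$ if $m$ is odd. Then $U^{\otimes m}\beta=\langle\beta,\Phi_c\rangle$ and $\int\|\Phi_c\|^2dc^{\otimes m}\le r^2(3N/\delta)^2$. Inequality (4) completes the proof. $\square$

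**Lemma 3 (Fitting).** Let $2\le m\le N$. Take a list of $\ell\lesssim1$ centers, and let $q=\ell^{-1}\sum_cc^{\otimes m}$. Let $S_1$ be a measurable set of tasks, each near some listed center at length $m$, and put $G^1=\mathbb E_\pi[1_{S_1}p^{\otimes m}]$.

Without knowing $S_1$, one can compute in polynomial time a polynomially bounded function $h\ge\eta$ with the following property. For $Q=hq/\int h\,dq$, there is $0\le G^0\le G^1$ such that
$$\|G^1-G^0\|_1\le\Gamma^{-15},\qquad M_1(G^0\|Q)\le1+4\eta,\qquad M_2(G^0\|Q)\le8 .$$

**Proof.** Put $\rho=G^1/q$ and $F=\bigoplus_c(c^{\otimes m}/q)\,\Phi_c$. Assign each task of $S_1$ to the first center it is near, and apply Lemma 2 to each part. Since $c^{\otimes m}/q\le\ell$, we obtain $\hat\rho=\langle\beta,F\rangle$ with
$$\|\beta\|\lesssim1,\qquad\|\rho-\hat\rho\|_{L^2(q)}\lesssim\delta,\qquad\|\rho\|_{L^{9/4}(q)}\lesssim1 .$$
Also $\int\|F\|^2dq$ is polynomially bounded. Choose a polynomial $A$ with $q(\|F\|>A)\le\delta$. Obtain $h$ from Lemma 1, applied to $F1\{\|F\|\le A\}$ with $P=P_m$, $\lambda=\eta$ and $\varrho=1/\delta$.

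Let $\Omega=\{\|F\|\le A,\ |\rho-\hat\rho|\le\sqrt\delta\}$, $\rho_0=\rho1_\Omega$ and $G^0=\rho_0q$. Markov's inequality gives $q(\Omega^c)\lesssim\delta$. By Hölder's inequality,
$$\|G^1-G^0\|_1\le\|\rho1_{\Omega^c}\|_{L^2(q)}\lesssim\delta^{1/18}.$$
This gives the first claim.

Define
$$a=\int\frac{\rho_0^2}{h}\,dq,\qquad b=\int\frac{\rho_0^3}{h^2}\,dq .$$
Use (3) with $v=\beta$. Its left integrand is nonnegative and $P_m\ge G^0$, so the uncovered tasks can be discarded:
$$\|\hat\rho/h\|_{L^2(G^0)}\le\|\hat\rho/\sqrt h\|_{L^2(q)}+\sqrt{2\delta}\,\|\beta\| .$$
The left side is at least $\sqrt b-\sqrt\delta/\eta$. The first term on the right is at most $\sqrt a+\eta^{-1/2}\|\hat\rho-\rho_0\|_{L^2(q)}$. Hence $\sqrt b\le\sqrt a+\zeta$ for some $0\le\zeta\lesssim\delta^{1/18}$.

Since $G^0$ has mass at most one, Cauchy–Schwarz gives $a\le\sqrt b$. Thus $b^{1/2}\le b^{1/4}+\zeta$, which forces $b^{1/4}\le1+\zeta$. By the choice of $\delta$, both $a$ and $b$ are at most $1+\eta$. Finally $\int h\,dq\le1+2\eta$, so
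$$M_1(G^0\|Q)\le(1+2\eta)a\le1+4\eta,\qquad M_2(G^0\|Q)\le(1+2\eta)^2b\le8 .\qquad\square$$

Let $S$ be the set in Assumption 2, and put $G_m=\mathbb E_\pi[1_Sp^{\otimes m}]$. The algorithm maintains the invariant
$$G_m(E)\le2B\,Q_m(E)^{2/3}+3\Gamma^{-15}\quad\text{for all events }E. \tag{9}$$

**Lemma 4 (Predictive densities are good centers).** Suppose $Q_m$ has the form given in Lemma 3 and satisfies (9). From $\Gamma^{14}$ fresh tasks, one can construct in polynomial time $m\Gamma^{14}$ centers with the following property. With probability at least $1-\Gamma^{15}e^{-\Gamma}$, the tasks of $S$ that are near none of them at length $\min(2m,N)$ have $\pi$-mass at most $2\Gamma^{-15}$.

**Proof.** *Step 1: regular tasks.* Since $\pi(S)\ge1/2$, Assumption 2 gives $\mathbb E[1_SM_{15}(p^{\otimes m}\|G_m)]\le(2\Lambda)^{15}$. Call $p\in S$ *regular* if $M_{15}(p^{\otimes m}\|G_m)\le(2\Lambda\Gamma)^{15}$. The other tasks of $S$ have mass at most $\Gamma^{-15}$. Fix a regular $p$. By (2),
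$$p^{\otimes m}(E)\le\big(2\Lambda\Gamma\,G_m(E)\big)^{15/16}. \tag{10}$$

*Step 2: a change of measure.* Let $c_t$ be the conditional density of $z_t$ given $z_{<t}$ under $Q_m$. Define
$$\tilde c_t=\max(c_t,1/N),\qquad Z_t=M_{5/4}(p\|\tilde c_t),\qquad L_t=\prod_{i\le t}\frac{p(z_i)}{\tilde c_i(z_i)} .$$
Let $\nu$ be the law on $\mathcal Z^m$ with conditional densities $p\,(p/\tilde c_t)^{5/4}/Z_t$. Jensen's inequality gives $Z_t\ge(1+1/N)^{-5/4}$. So on the first $t$ coordinates,
$$\frac{d\nu}{dp^{\otimes t}}=\frac{L_t^{5/4}}{\prod_{i\le t}Z_i}\le4L_t^{5/4}. \tag{11}$$

Let $E=\{\max_tL_t>\Gamma^8\}$ and $u=p^{\otimes m}(E)$. At the first crossing time, $\Gamma^8<L_t\le BN\Gamma^8$. Splitting $E$ according to this time, and using $c_t\le\tilde c_t$ and (11), we get
$$Q_m(E)\le u\Gamma^{-8},\qquad\nu(E)\le4(BN)^{5/4}\Gamma^{10}u .$$
Insert the first bound into (9) and (10):
$$u\le4B\Lambda\Gamma^{-4}u^{5/8}+6\Lambda\Gamma^{-13}.$$
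One of the two terms is at least $u/2$, and in either case $u\le\kappa^{8/3}\Gamma^{-32/3}$. Therefore
$$\nu(E)\le4(\kappa/8)^{5/4}\kappa^{8/3}\Gamma^{-2/3}\le\tfrac12 .$$

Let $\mathcal G_p=\{\prod_tZ_t\le4\Gamma^{10}\}$. Outside $E\cup\mathcal G_p$, the density (11) at time $m$ is at most $1/4$. Hence $\nu(\mathcal G_p\setminus E)\ge1/4$. Outside $E$ that density is at most $4\Gamma^{10}$, so $p^{\otimes m}(\mathcal G_p)\ge1/(16\Gamma^{10})$. By (10),
$$P_m(\mathcal G_p)\ge G_m(\mathcal G_p)\ge\Gamma^{-13}.$$

The first $m$ examples of all $\Gamma^{14}$ fresh tasks thus miss $\mathcal G_p$ with probability at most $e^{-\Gamma}$. By Fubini's theorem and Markov's inequality, the regular tasks that are missed have mass at most $\Gamma^{-15}$, except with probability $\Gamma^{15}e^{-\Gamma}$. For every other regular $p$, some sampled prefix has $Z_t^m\le4\Gamma^{10}$.

*Step 3: computing the centers.* For each sampled prefix, $c_t(z)$ is proportional to
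$$\sum_c\omega_c\,c(z)\,\mathbb E\,h(z_{<t},z,z'_{t+1:m}). \tag{12}$$
The sum runs over the old centers, and the $z'_i$ are independent draws from $c/\int c$. The weights $\omega_c\propto c^{\otimes(t-1)}(z_{<t})(\int c)^{m-t}$ sum to one. The function (12) lies between an inverse polynomial and a polynomial. Replace the expectations by averages over stored samples, and estimate the masses and the normalizer. This gives an explicit function $\hat c_t$ with $\|\hat c_t-c_t\|_1\le\delta$.

Let $[\cdot]$ denote clipping to $[1/N,NB]$, and output $c^{\rm new}=[\hat c_t]/(1+2/N)$. It is a center, because $\int[\hat c_t]\le1+1/N+\delta$.

The set $\{c_t>NB\}$ has $\mu$-measure at most $1/(NB)$, so $M_{5/4}(p\|[c_t])\le Z_t+1/N$. Replacing $c_t$ by $\hat c_t$ adds at most $\frac54(BN)^{9/4}\delta\le1/N$. Hence
$$M_{5/4}(p\|c^{\rm new})\le(1+2/N)^{9/4}\max(Z_t,1).$$
If $Z_t^m\le4\Gamma^{10}$, the $2m$-th power of the right side is at most $(4e^{9/2}\Gamma^{10})^2\le K$. $\square$

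### A.3 Completing the Proof

**Accuracy.** The model $Q_1\equiv1$ has the required form, with one center $c\equiv1$ and $h\equiv1$. It satisfies (9) because $G_1\le B$.

Suppose (9) holds at length $m$, and let $m'=\min(2m,N)$. Lemma 4 gives $\ell\lesssim1$ centers and a set $S_1\subseteq S$ of tasks near them, with $\pi(S\setminus S_1)\le2\Gamma^{-15}$. Lemma 3 then gives $Q_{m'}$ and $G^0\le G_{m'}$ with $\|G_{m'}-G^0\|_1\le3\Gamma^{-15}$. By (2), $G^0(E)\le2Q_{m'}(E)^{2/3}$. So (9) holds at length $m'$ with the same constants.

At the last stage, $G^0\le P_N$ has mass at least $1-\eta-3\Gamma^{-15}\ge1-2\eta$. By Cauchy–Schwarz,
$$\|G^0-Q\|_1^2\le M_1(G^0\|Q)-2\int G^0+1\le8\eta .$$
Therefore $\|P_N-Q\|_1\le2\eta+\sqrt{8\eta}\le\varepsilon$.

**Cost.** There are at most $\lceil\log_2N\rceil$ stages, each with polynomially many estimates. A union bound makes the total failure probability at most $\varepsilon$.

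Each $V_j$ is stored through an orthonormal basis in the coordinates of $V_{j-1}\otimes\mathcal H$, so no high-order tensor is formed. Every vector of $\mathcal H$ that the algorithm computes lies in the span of the features of polynomially many points. Gram–Schmidt with kernel evaluations supplies its coordinates.

It remains to check that the nested definitions of the centers are cheap to evaluate. In (12), the data at prefix and suffix points are computed once and stored. To evaluate all new centers at a point $z$, we then need the old centers only at that same point. Evaluation costs therefore add over the stages, and the total is $\kappa^{O(1)}$. $\square$

## B Proof of Theorem 2

Let $\mu$ be uniform on $\mathcal Z=[D]\times\{\pm1\}$. Draw independent uniform functions $u_1,\dots,u_D:[D]\to\{\pm1\}$, and write $u_i(z)=y\,u_i(x)$. The *main tasks* are the densities $1+u_i$, under which $y=u_i(x)$. Their uniform mixture has data law $\sum_{r=0}^Ne_r$, where
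$$e_r=\frac1D\sum_{i=1}^D\ \sum_{J\subseteq[N],\,|J|=r}\ \prod_{t\in J}u_i(z_t).$$
We add rare decoy tasks that cancel the dependence of $e_1,\dots,e_j$ on $u$.

For $w\in\mathcal Z^r$, let $V(w)$ be $D^{-1}\sum_i\prod_{l\le r}u_i(w_l)$ minus its expectation over $u$. This is either zero or an average of $D$ independent signs. It changes sign when any one label in $w$ is flipped. Call $u$ *good* if both of the following hold:

- $|V(w)|\le D^{-1/3}$ for all $w$ of length at most $j$;
- any two of the $u_i$ agree on at most $3/4$ of the inputs.

By Hoeffding's inequality and a union bound, $u$ is good with probability $1-o(1)$.

**Decoys.** Markov's polynomial inequality states that $|g'(0)|\le2N^2\max_{[0,1]}|g|$ for polynomials $g$ of degree at most $N$. So $g\mapsto g'(0)/(2N^2)$ lies in the convex hull of the signed point evaluations. By Carathéodory's theorem, there are $a_b\in[0,1]$ and $s_b\in[-1,1]$, for $b\in[N+2]$, such that
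$$g'(0)=\sigma\,\mathbb E_b[s_b\,g(a_b)],\qquad\sigma=2N^2(N+2), \tag{13}$$
where $b$ is uniform.

Choose $r\in[j]$ uniformly, and then $w\in\mathcal Z^r$ and $b\in[N+2]^r$ uniformly. With $\Delta_z$ the density of the point mass at $z$, define the task
$$p_{w,b}=1+\frac1j\sum_{l=1}^ra_{b_l}(\Delta_{w_l}-1).$$
Reweight the law of $(r,w,b)$ by the factor
$$1-A_rV(w)\prod_ls_{b_l},\qquad A_r=(N-1)\,j\,(\sigma j)^r/r! .$$
This factor has mean one. For large $D$ we have $A_r\le N^{5j+2}\le N^2D^{1/4}\le D^{1/3}/2$. So for good $u$ the factor lies in $[\frac12,\frac32]$.

The prior $\pi^u$ draws a uniform main task with probability $1-1/N$, and a reweighted decoy otherwise. The family consists of the priors $\pi^u$ with $u$ good.

**Part (a).** Conditioning on the type of the task gives
$$I_1\le\log2+\log D+\tfrac1N\cdot N\log(2D)=2\log(2D).$$
Every task in the support has prior mass at least $D^{-O(j)}$. Hence $p^{\otimes N}/P_N\le D^{O(j)}$ and $I_{16}=O(j\log D)$. Predicting with any $u_i$ consistent with the examples has error at most $1/N+D(3/4)^{N-1}\le2/N$.

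**Cancellation.** At each point, $p_{w,b}^{\otimes N}$ is a polynomial of degree at most $N$ in each of its $r$ coefficients $a_{b_l}$. Applying (13) to each of them gives
$$\mathbb E_b\Big[p_{w,b}^{\otimes N}\prod_ls_{b_l}\Big]=(\sigma j)^{-r}\sum_{t_1,\dots,t_r\text{ distinct}}\ \prod_l\big(\Delta_{w_l}(z_{t_l})-1\big).$$
Multiply by $V(w)$ and average over $w$. Terms containing a factor $-1$ vanish, because $V$ is odd in each label. What remains is $(\sigma j)^{-r}r!\,(e_r-\mathbb E_ue_r)$. By the choice of $A_r$, the data law under $\pi^u$ is
$$P_N^u=\bar P+(1-1/N)\sum_{r>j}(e_r-\mathbb E_ue_r). \tag{14}$$
Here $\bar P$ does not depend on $u$. It is the mixture of $\mathbb E_u(1+u_1)^{\otimes N}$, with weight $1-1/N$, and the data law of the unweighted decoys.

**Part (b).** Let $u$ be uniform, without conditioning on being good. Fix $|\varphi|\le1$ and $|J|=r$. Expand $\int\varphi\prod_{t\in J}u_1(z_t)\,d\mu^{\otimes N}$ in the characters $\prod_{x\in O}u_1(x)$, $O\subseteq[D]$. The coefficient of $O$ has absolute value at most $\gamma_O$, the probability that $O$ is the set of values occurring an odd number of times in $r$ uniform draws from $[D]$.

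With $\bar u=D^{-1}\sum_xu_1(x)$, Khintchine's inequality gives
$$\gamma_O=\mathbb E\Big[\bar u^r\prod_{x\in O}u_1(x)\Big]\le(r/D)^{r/2}.$$
As $\sum_O\gamma_O=1$, the integral has variance at most $(r/D)^{r/2}$. For large $D$, the integral of $\varphi$ against the sum in (14) therefore has mean zero and standard deviation at most
$$\sum_{r>j}N^r(N/D)^{r/4}\le D^{-j/8}.$$
It exceeds $\tau=D^{-j/16}$ in absolute value with probability at most $D^{-j/8}$.

Fix the learner's randomness and answer its queries according to $\bar P$. Its queries and its output are then independent of $u$. Count the error function of the output as one more query. By a union bound, with probability $1-o(1)$ the vector $u$ is good and all these answers are within $\tau$ of their values under $P_N^u$.

Under $\mathbb E_u(1+u_1)^{\otimes N}$, the label of a previously unseen input is a fair coin. So the output has error at least $\frac12(1-1/N)(1-N/D)-\tau$. Averaging over the learner's randomness yields a fixed good $u$ as claimed. $\square$

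## C Meta Linear Regression

### C.1 Proof of Proposition 1

**Assumption 1.** Take $\mu=\mu_X\otimes\mathcal N(0,2)$, which can be sampled using inputs from additional tasks. The Hermite generating function gives
$$p_w(x,y)=\sqrt2\,e^{-y^2/4}\sum_{j\ge0}\mathrm{He}_j(y)\langle w,x\rangle^j/j! .$$
Define
$$\Psi(x,y)=\sqrt2\,e^{-y^2/4}\Big(\bigoplus_i\frac{(2R)^ix^{\otimes i}}{\sqrt{i!}}\Big)\otimes\Big(\bigoplus_j\frac{2^{-j/2}\mathrm{He}_j(y)}{\sqrt{j!}}\Big).$$
Then $p_w=\langle\theta,\Psi\rangle$, where $\theta$ equals $(w/(\sqrt2R))^{\otimes j}$ in block $(j,j)$ and zero elsewhere. Thus $\|\theta\|^2\le2$. Mehler's formula gives the kernel in closed form, and
$$\|\Psi\|^2\le2e^{-y^2/2}\cdot e^{4R^2}\cdot\tfrac2{\sqrt3}e^{y^2/3}\le3e^{4R^2}.$$
Rescaling shows that $B=3e^{2R^2}$ is admissible.

**Assumption 2.** Suppose the tasks split into at most $k$ cells, with $M_{15}(p\|p')^N\le k$ for all $p,p'$ in the same cell. Then also $M_1(p\|p')^N\le k$. For $p$ in a cell of mass $\omega$, convexity gives $M_s(p^{\otimes N}\|P_N)\le k\omega^{-s}$ for $s\in\{1,15\}$. Hence $I_2(\pi)\le\log k^2$.

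Let $S$ be the union of the cells of mass at least $\eta/k$. Then $\pi(S)\ge1-\eta$, and the same bound applied to $\pi_S$ gives $I_{16}(\pi_S)\le\log(k^2/\eta)$. So $\Lambda=16k^2/\varepsilon^2$ is admissible.

In model (1),
$$M_{15}(p_w\|p_{w'})=\mathbb E_x\exp\big(120\langle w-w',x\rangle^2\big).$$
This proves the last claim of the proposition.

For a general prior we follow the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Define the seminorm
$$\|v\|_*=\inf\{a>0:\mathbb E_xe^{\langle v,x\rangle^2/a^2}\le4\}.$$
Take finitely many points $w_i$ of the $R$-ball at pairwise $\|\cdot\|_*$-distance more than $r$. Let $g$ be standard Gaussian on their span. Since $\mathbb E_g\mathbb E_xe^{\langle g,x\rangle^2/4}\le\sqrt2$, we have $\|g\|_*\le2$ with probability at least $1/2$.

The events $\{\|g-4w_i/r\|_*\le2\}$ are disjoint. Shifting a symmetric set by $v$ reduces its Gaussian measure by a factor of at most $e^{\|v\|^2/2}$. So each event has probability at least $\frac12e^{-8R^2/r^2}$, and there are at most $2e^{8R^2/r^2}$ points.

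A maximal such set gives cells of $\|\cdot\|_*$-diameter at most $2r$. Choose $r^2=R/(480\sqrt N)$. Within a cell, Jensen's inequality gives $M_{15}^N\le4^{480r^2N}=4^{R\sqrt N}$. Hence $k=e^{O(R\sqrt N)}$ is admissible. $\square$

### C.2 Proof of Theorem 3

**Part (a).** Let $Y=R+8R/\varepsilon$, and run the algorithm with accuracy $\varepsilon_1=\varepsilon/(32RY)$. Let $\bar y$ be $y_N$ clipped to $[-Y,Y]$, and write $v=(z_{1:n},x_N)$. Predict $\hat y=\mathbb E_Q[\bar y\mid v]$, clipped to $[-R,R]$.

The Bayes predictor $y^\star=\mathbb E_{P_N}[y_N\mid v]$ lies in $[-R,R]$. The conditional laws of $y_N$ under $Q$ and $P_N$ have average $L^1$ distance at most $2\|Q-P_N\|_1$. On the success event, therefore,
$$\mathcal R-\mathcal R^\star=\mathbb E(\hat y-y^\star)^2\le2R\Big(2Y\varepsilon_1+\mathbb E\big(|\xi|-8R/\varepsilon\big)_+\Big)\le\tfrac38\varepsilon .$$
The failure event contributes at most $4R^2\varepsilon_1\le\varepsilon/8$.

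As a function of $y_N$, the density $Q$ varies by at most a polynomial factor. Importance sampling from $\mathcal N(0,2)$ thus computes $\hat y$ in polynomial time, at a further cost of at most $\varepsilon/4$ in risk. Theorem 1 and Proposition 1 give the stated bound.

**Part (b).** Let $d=\lfloor R\sqrt n\rfloor$ and $a^2=d/n\le1$. Let $x$ be uniform on the standard basis of $\mathbb R^d$. Vectors in $\{\pm a\}^d$ have norm at most $R$. For two such vectors at Hamming distance $H$, the laws of $n$ examples have Hellinger affinity
$$\Big(1-\frac Hd\big(1-e^{-a^2/2}\big)\Big)^n\le e^{-H/4}. \tag{15}$$

Let $\pi$ be uniform on a list of $k=\lceil e^{d/10}\rceil$ independent uniform vectors from $\{\pm a\}^d$. By (15), maximum likelihood over the list errs with average probability at most
$$(k-1)\Big(\frac{1+e^{-1/4}}2\Big)^d\le e^{-d/90}.$$
So the average of $\mathcal R^\star-1$ over lists is at most $4a^2e^{-d/90}$.

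Suppose $T\le k/2$. With probability at least $1/2$, the index of the test task does not occur in training. Its vector is then uniform and independent of the training data. Suppose the queried coordinate was observed $n'$ times, and let $f_\pm$ be the two likelihoods of these observations. By Cauchy–Schwarz, the least squared error in estimating that coordinate is
$$a^2\int\frac{2f_+f_-}{f_++f_-}\ge a^2\Big(\int\sqrt{f_+f_-}\Big)^2=a^2e^{-n'a^2}.$$
Since $\mathbb E[n']a^2=1$, Jensen's inequality bounds its mean below by $a^2/e$. For $d\ge400$, the excess risk averaged over lists is at least
$$a^2\Big(\frac1{2e}-4e^{-d/90}\Big)\ge\frac{a^2}8\ge\frac R{16\sqrt n}.$$
Some list attains this bound, and $k\ge e^{R\sqrt n/20}$. $\square$

### C.3 Proof of Corollary 1

Let $d$ be the power of two in $(\sqrt n/2,\sqrt n]$, and let $a^2=d/n$. Use the same inputs as above. Let $\pi$ be uniform on the $2d$ vectors given by $\pm a$ times the rows of a Hadamard matrix. This prior has mean zero and covariance $a^2I$.

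The risk of an affine predictor depends on the prior only through these two moments. It therefore equals its risk under the prior $\mathcal N(0,a^2I)$, and so
$$\mathcal R-1\ge\mathbb E\frac1{a^{-2}+n'}\ge\frac{a^2}2\ge\frac1{4\sqrt n}.$$

Distinct tasks are at Hamming distance at least $d/2$. By (15),
$$\mathcal R^\star-1\le4a^2\cdot2d\,e^{-d/8}\le8e^{-\sqrt n/16}.$$
Finally $p^{\otimes N}/P_N\le2d$, so $\Lambda=2d$ is admissible. Theorem 1, with the predictor of Section C.2, completes the proof. $\square$
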